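# The Right Kind of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent chooses among finitely many actions after seeing verifiable and unverifiable signals that are conditionally independent given a binary state. He shares society's payoff from success, has private preferences over failure, and can be fined if he fails. I determine which changes in the verifiable signal never reduce welfare in any such environment. If the law commits to its fines, they are exactly the additions of a test that raises no false alarms. If the law only sets evidence-dependent caps, and a court must believe the agent culpable, they are exactly the additions of a chance to learn the state. Relative to full-information welfare, the worst-case loss from any change is a one-sided Kolmogorov distance in the first case and a one-sided total variation distance in the second. Over the same environments, no change in the information carried by an unverifiable signal is safe unless the new signal is perfect.

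## 1 Introduction

A hospital buys a new diagnostic tool. A procurement office installs software that flags overpriced bids. Both inform an employee who knows things that no court can check, and who may be sued if his decision goes wrong. Kuvalekar, Ramos, and Schneider (2023, henceforth KRS) discovered that such purchases can backfire even when the law adjusts optimally. With binary signals, welfare drops as the precision of verifiable information crosses a threshold, whereas more precise unverifiable information always helps.

Their result shows that a wrong kind of information exists, but it does not say how to recognize it. Which improvements can backfire? How much can they cost? Can a better law remove the risk?

I answer these questions in the manner of Blackwell (1953). Call a change of signal *safe* if it reduces welfare in no environment. An environment consists of a prior over a binary state, finitely many actions and types, a standard of proof, and a finite-valued unverifiable signal, conditionally independent of the signal being changed. As in KRS, the agent's preferences differ from society's only when the project fails. I study both of their legal regimes. Under *commitment*, a designer sets the fines. Under the *court*, she sets caps, which may depend on the evidence and the action. The court then punishes only if it is sufficiently convinced that the agent is culpable.

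Propositions 1, 2, and 5 give a complete classification. Apart from replacing a signal by an equivalent one, the safe changes are these.

| | Verifiable signal | Unverifiable signal |
|---|---|---|
| **Commitment** | adding a test with no false alarms | moving to perfect information |
| **Court** | adding a chance to learn the state | moving to perfect information |

For verifiable signals I also find the exact worst-case loss from every change. The two regimes differ greatly. Suppose a symmetric binary test that is 99 percent accurate replaces no evidence at all. Under commitment it costs at most 1 percent of full-information welfare. In KRS's own court game, with a three-valued unverifiable signal, it can cost arbitrarily close to 99 percent (Proposition 3).

The difference lies in the effect of good news. Under commitment, good news makes failure less likely, and failure is the only outcome about which the types disagree. A suitable increase in the fines then moves every type toward the efficient choice at once. Only inconclusive bad news is dangerous.

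A court makes good news dangerous too. When biased agents are rare, the court convicts only if they gamble on nearly hopeless projects often enough to account for most failures. The fine must therefore leave them indifferent about gambling, and each honest failure must be matched by many culpable ones. Good news draws honest agents into marginal projects. These are efficient in themselves, but the gambling needed to sustain convictions can wipe out the value of the whole activity.

The failure of monotonicity is also pervasive in KRS's baseline. Keep their payoffs, their two types, and their symmetric binary unverifiable signal. Then *no two inequivalent verifiable signals are ranked*, provided both satisfy a moment condition that covers all Gaussian and all finite full-support signals (Proposition 4).

The harmful environments depend on the signals being compared, and the worst cases are extreme. The results say what can be guaranteed without knowing the environment. They do not say that harm is typical.

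### 1.1 Related Literature

**Harmful Information.** KRS is the closest paper. For richer signals they give examples of harm and a sufficient condition, the spreading order, for unverifiable information to help. Xu (2024) shows, with binary signals and known preferences, that a better public signal can hurt a principal who may delegate. Neither paper characterizes the safe changes or the worst-case loss. Morris and Shin (2002) and Prat (2005) obtain harmful information from coordination and from career concerns.

**Comparison of Experiments.** The worst-case loss is an analogue of Le Cam's (1964) deficiency. The orders developed for agency problems by Kim (1995), Xia (2025), and Whitmeyer and Zhao (2026) are weaker than Blackwell's, since their principal can discard information. Here the agent sees the evidence before he acts, and the orders are stronger. Sato and Shimizu (2025) obtain an order stronger than Blackwell's in social learning, where conclusive signals and mixtures of full and no information are also central. The stochastic order in Proposition 1 is a version of the known starshaped order (Shaked and Shanthikumar, 2007). The contribution is that it exactly ranks evidence under liability.

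**Bayesian Courts.** That a court without commitment punishes only if some wrongdoing survives is known from KRS and from Pei and Strulovici (2020). I use KRS's equilibrium in which the biased agent mixes to keep the court indifferent.

## 2 Model

**Project Quality and Information.** The project is good ($\theta=1$) with probability $\beta\in(0,1)$ and bad ($\theta=-1$) otherwise. The agent observes a verifiable signal $X$ and an unverifiable signal $Y$, which are independent given $\theta$. The signal $Y$ takes finitely many values, with probabilities $p_\theta(y)$. The signal $X$ is arbitrary.

Let $\ell\in[0,\infty]$ be the likelihood ratio of $X$ in favor of a good project. Let $\mu$ be the law of $\ell$ *conditional on $\theta=1$*, a probability measure on $(0,\infty]$. Conditional on $\theta=-1$, the law of $\ell$ is $\ell^{-1}d\mu$, with the remaining mass at $0$. Two signals are *equivalent* if they have the same $\mu$. Primes refer to a second signal $X'$.

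**Designer.** There are finitely many actions. Action $a$ gives the designer $g(a)\ge0$ if the project is good and $-h(a)\le0$ if it is bad. The safe action $0$ has $g(0)=h(0)=0$, and the others are called risky. I normalize $\max_a g(a)=1$, so full-information welfare is $\beta$.

**Agent.** The agent privately knows his type $\omega$. It is drawn from a finite set with probabilities $\pi_\omega$, independently of everything else. Action $a$ gives him $g(a)$ if the project is good. If it is bad, he gets $u_\omega(a)-F(x,a)$, where $u_\omega(a)$ is any real number and $F(x,a)\ge0$ is a fine. The safe action has $u_\omega(0)=F(x,0)=0$.

**Court.** Each type is either innocent or culpable, and at least one is culpable. Under commitment, the designer chooses $F$. Under the court, she chooses caps $\overline F(x,a)$. After a failure, the court observes $(x,a)$ and picks a fine between zero and the cap. It gains $F$ from fining a culpable type and loses $LF$ from fining an innocent type, where $L>0$.

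**Welfare.** An *environment* specifies everything above except $X$. Let $W(X)$ be the supremum of the designer's expected payoff over her policies and the ensuing perfect Bayesian equilibria. The *worst-case loss* from replacing $X'$ by $X$ is
$$\Delta(X,X'):=\sup_{\text{environments}}\frac{W(X')-W(X)}{\beta}.$$
It is nonnegative, since $Y$ may reveal the state. The replacement is *safe* if $\Delta(X,X')=0$. Subscripts "com" and "ct" indicate the regime.

**The Original Game.** A *KRS environment* has one risky action, with $g=h=1$, and two types. The unbiased type is innocent, has $u=-1$, and has probability above $1/(1+L)$. The biased type is culpable and has $u=1$. A *KRS game* is such an environment under the court, with a single cap for all $x$.

## 3 Analysis

Fix a realization of $X$ with $0<\ell<\infty$ and drop $x$ from the notation. The public odds of a bad project are $m:=(1-\beta)/(\beta\ell)$. Let $\sigma(a\mid\omega,y)$ be the agent's strategy.

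### 3.1 Court's Best Response

The court imposes a positive expected fine only if it weakly prefers to convict. Thus $F(a)>0$ requires
$$\sum_{\omega\text{ culpable}}\pi_\omega\sum_y p_{-1}(y)\sigma(a\mid\omega,y)\;\ge\;L\sum_{\omega\text{ innocent}}\pi_\omega\sum_y p_{-1}(y)\sigma(a\mid\omega,y).\tag{1}$$
Conversely, the designer implements any fines that meet this requirement by using them as caps. As in KRS, an action that never fails in equilibrium can be fined, since the court may attribute a failure to a culpable type.

### 3.2 Agent's Best Response

The agent chooses $a$ to maximize
$$p_1(y)g(a)+m\,p_{-1}(y)\,[u_\omega(a)-F(a)].\tag{2}$$
When $p_{-1}(y)>0$, he equivalently maximizes $z(y)g(a)+u_\omega(a)-F(a)$. Here $z(y):=p_1(y)/(m\,p_{-1}(y))$ denotes his posterior odds of a good project.

### 3.3 Designer's Best Response

Divided by the public probability of a good project, the designer's expected payoff is
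$$w(\sigma,\ell):=\sum_{\omega,y,a}\pi_\omega\,\sigma(a\mid\omega,y)\,\big[p_1(y)g(a)-m\,p_{-1}(y)h(a)\big].$$
Let $v(\ell)$ be the supremum of $w$ over fines and best responses, subject under the court to requirement (1). Prohibitive fines, which I call a *ban*, eliminate all failures. Hence $0\le v_{\rm ct}\le v_{\rm com}\le1$. At $\ell=\infty$ the agent maximizes $g$, so $v(\infty)=1$. At $\ell=0$ a ban is optimal and yields zero.

The problem separates across realizations, so, as in Kamenica and Gentzkow (2011),
$$W(X)=\beta\int v\,d\mu.\tag{3}$$
Measurability poses no difficulty. All constraints are semialgebraic in $(\ell,F,\sigma)$, and every semialgebraic family of nonempty sets has a semialgebraic selection.

The next lemma shows that a committed designer can always profit from good news.

**Lemma 1.** *The function $v_{\rm com}$ is nondecreasing. Specifically, let $\ell<\tilde\ell<\infty$ and $s=\ell/\tilde\ell$. Suppose $\sigma$ is a best response to $F$ at $\ell$, and $\tilde\sigma$ is a best response to $F+(1-s)h$ at $\tilde\ell$. Then*
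$$w(\tilde\sigma,\tilde\ell)\ge w(\sigma,\tilde\ell)\ge w(\sigma,\ell).$$

The designer adds a fraction of the harm to each fine. Every type's new objective is then an average of his old objective and hers, so he changes his action only in ways she welcomes.

### 3.4 Safe Evidence

**Definition.** $X$ *adds a test with no false alarms* to $X'$ if it is equivalent to the following signal. One observes $X'$ and a number $s\in[0,1]$ drawn from a distribution that depends only on $x'$. An alarm then rings with probability $1-s$ if the project is bad, and never if it is good.

$X$ *adds a chance to learn the state* to $X'$ if it is equivalent to observing $X'$ and then, with a probability that depends only on $x'$, observing $\theta$.

**Proposition 1.** *Under commitment, replacing $X'$ by $X$ is safe if and only if $X$ adds a test with no false alarms to $X'$. Equivalently, $\mu$ first-order stochastically dominates $\mu'$. For any two signals,*
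$$\Delta_{\rm com}(X,X')=\sup_{0<t<\infty}\big[\mu((0,t))-\mu'((0,t))\big].$$
*The worst case is approached with one risky action of small harm, a symmetric binary $Y$, and two types: one who shares the designer's payoff and one who gets $1$ from acting in either state.*

What matters is whether the new evidence makes *good* projects look worse than the old evidence did. A court has a more demanding requirement.

**Proposition 2.** *Under the court, replacing $X'$ by $X$ is safe if and only if $X$ adds a chance to learn the state to $X'$. Equivalently, $\mu\le\mu'$ as measures on $(0,\infty)$. For any two signals,*
$$\Delta_{\rm ct}(X,X')=\sup_{\text{Borel }B\subseteq(0,\infty)}\big[\mu(B)-\mu'(B)\big].$$

The proof makes $v_{\rm ct}$ close to one on any prescribed finite union of bounded intervals, and close to zero at other finite likelihood ratios. It uses three types and one risky action for each interval.

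### 3.5 Signal Precision in the Original Game

Much of the damage survives in KRS's own game.

**Proposition 3.** *Accurate evidence can destroy almost all welfare in a KRS game. Formally:*

*(a) Let $t\in(0,\infty)$ be an atom of neither $\mu$ nor $\mu'$. There is a sequence of KRS games with three-valued $Y$ along which*
$$W(X)/\beta\to1-\mu((t,\infty)),\qquad W(X')/\beta\to1-\mu'((t,\infty)).$$

*(b) Suppose $X$ and $X'$ are not equivalent and $\mu(\{\infty\})\le\mu'(\{\infty\})$. Then $W(X)<W(X')$ in some KRS game in which $Y$ has at most three values.*

Consider symmetric binary signals with precisions $1/2\le p'<p<1$. Choose $t$ between $p'/(1-p')$ and $p/(1-p)$. By part (a), raising the precision can take welfare from nearly $\beta$ to nearly $(1-p)\beta$. Under commitment, Proposition 1 gives a worst-case loss of exactly $1-p$. Commitment thus limits the loss to the test's error rate, while with a court the loss can approach its accuracy.

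The next result also keeps KRS's binary unverifiable signal.

**Proposition 4.** *Suppose $X$ and $X'$ are not equivalent and that $\mathbb E[1/\ell\mid\theta=-1]$ is finite for both. Then there is a KRS environment with symmetric binary $Y$ in which $W(X)<W(X')$, both in the KRS game and under commitment.*

Under commitment, the exponent in the moment condition cannot be lowered (Appendix A.5).

## 4 Extensions

### 4.1 Unverifiable Information

Now suppose only the agent observes $X$, so neither the fines nor the court can condition on it. Everything else is unchanged.

**Proposition 5.** *Making the signals unverifiable never turns an unsafe replacement into a safe one. Formally:*

*(a) Under commitment, the worst-case loss with unverifiable signals is at least $\Delta_{\rm com}(X,X')$, even within the two-type environments of Proposition 1.*

*(b) In either regime, replacing an unverifiable $X'$ by an unverifiable $X$ is safe across all environments if and only if the two are equivalent or $X$ reveals the state.*

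This does not contradict KRS's finding that unverifiable information helps. When they improve the verifiable signal, the agent holds another signal that is unverifiable. When they improve the unverifiable signal, he does not. Part (a) gives both improvements the same background, and verifiability then becomes an advantage. Part (b) also uses preferences outside their model and a second risky action.

### 4.2 Menus, Permits, and Bonuses

Could a more elaborate law do better? Fix $R\in[0,\infty)$, and let a committed designer offer a finite menu after each $x$. Each item is a finite lottery over triples $(a,F,T)$, where $F\ge0$ is a fine on failure and $T\le R$ is a payment on success. The safe action carries no transfers and is always available. Transfers do not enter welfare.

**Proposition 6.** *For every bound $R$, Proposition 1 holds unchanged with these menus.*

Such instruments may raise welfare. They change neither the set of safe improvements nor the worst-case loss.

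## 5 Applications

First, consider a hospital that applies a fixed schedule of sanctions. A test that sometimes rules out a procedure with certainty, and is otherwise silent, is safe. A risk score is not. Suppose the score is normal with unit variance and with means that differ by $d>0$ across states. Relative to no evidence, its worst-case loss is $\Phi(-d/2)$, where $\Phi$ is the standard normal distribution function. The loss approaches one half as the score becomes uninformative. Showing doctors a coarser but still informative score does not make it safe, because coarsening cannot create conclusive news.

Second, consider a procurement officer who is punished only if a court finds him corrupt. Now even an imperfect rule-out test is unsafe. By Proposition 3(a), the reassurance from passing it can destroy almost all welfare.

## 6 Conclusion

Within this model, the right kind of evidence depends on the law. Under committed fines, new evidence must never cast doubt on a good project. Under a court that infers culpability, it must either settle the question or leave beliefs unchanged.

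Two questions remain open. I have not found the exact order within KRS games when the new signal adds conclusive good news. Nor do I have an exact formula for the worst-case loss from unverifiable information.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Lemma 1

Fix $(\omega,y)$. Let $U(a)$ be the objective (2) at $\ell$. At $\tilde\ell$ the public odds of a bad project are $sm$, so the designer's objective is $S(a)=p_1(y)g(a)-sm\,p_{-1}(y)h(a)$. The agent's new objective is
$$p_1(y)g(a)+sm\,p_{-1}(y)\,[u_\omega(a)-F(a)-(1-s)h(a)]=sU(a)+(1-s)S(a).$$
If $a$ maximizes $U$ and $\tilde a$ maximizes the new objective, then
$$(1-s)[S(\tilde a)-S(a)]\ge s[U(a)-U(\tilde a)]\ge0.$$
Averaging gives the first inequality of the lemma. The second holds because $h\ge0$. Finally, $v(\infty)=1\ge v(\ell)$. ∎

### A.2 Two Families of Environments

In both lemmas, $\ell$ is fixed while $\eta\to0$.

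**Lemma 2.** *For $t\in(0,\infty)$ and $h\in(0,1]$, there are environments indexed by $\eta$ such that, in both regimes and for all $\ell\ne t$,*
$$v(\ell)\to\psi_{t,h}(\ell):=\Big(1-\frac{ht}{(1+h)\ell}\Big)\mathbf 1\{\ell>t\}.$$
*They are of the kind described in Proposition 1. For $h=1$ they are KRS environments.*

*Proof.* There is one risky action, with gain $1$ and harm $h$. The biased type is culpable, has probability $\eta$, and has $u=1$. The unbiased type is innocent and has $u=-h$. Let $L=2\eta$, so that $1-\eta>1/(1+L)$ for $\eta<1/2$. Let $Y=\theta$ with probability $1-\varepsilon$, where $\varepsilon=\eta^2$. Choose the prior so that
$$\frac{\beta}{1-\beta}=\frac{(1+h)\,\varepsilon(1-\varepsilon)}{(1-2\varepsilon)\,t}.$$
For finite $\ell$ we then have
$$z(1)-z(-1)=(1+h)\ell/t,\qquad z(-1)\to0,\qquad \eta m\to\infty.$$

*Case $\ell<t$.* If the unbiased type never acts, then $w\le\eta$. If he sometimes acts, then $F\le z(1)-h<z(-1)+1$. The biased type then always acts, and $w\le1-\eta hm<0$ for small $\eta$. Hence $v(\ell)\to0$.

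*Case $t<\ell<\infty$.* Every strategy gives $w\le\varepsilon+(1-\varepsilon)(1-h/z(1))$.

For the lower bound, set $F=1+z(-1)$. Both types act at $y=1$. At $y=-1$ the unbiased type abstains and the biased type is indifferent. Let the latter act there with probability $\varepsilon(1-2\eta)/(1-\varepsilon)$. Both sides of (1) then equal $2\eta(1-\eta)\varepsilon$, and a bad project is undertaken with probability at most $(1+\eta)\varepsilon$. Since $m\varepsilon=(1-\varepsilon)/z(1)$,
$$w\ge(1-\varepsilon)\big(1-(1+\eta)h/z(1)\big).$$
Both bounds converge to $\psi_{t,h}(\ell)$. ∎

**Lemma 3.** *Let $0\le s_j<t_j<\infty$ for $j=1,\dots,J$. There are environments indexed by $\eta$, with three-valued $Y$, such that $v_{\rm ct}(\ell)\to1$ for $\ell\in\bigcup_j(s_j,t_j)$ and $v_{\rm ct}(\ell)\to0$ for finite $\ell\notin\bigcup_j[s_j,t_j]$. If $J=1$ and $s_1=0$, they are KRS environments.*

*Proof.* Label the intervals so that $t_1=\min_jt_j$. Put
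$$b_j=2t_j/t_1-1\ge1,\qquad K=(1-2\eta)\eta^{-4},\qquad L=\eta^{-3}.$$
The risky actions are $j=1,\dots,J$, each with $g=h=1$. There are three types.

| Type | Status | Probability | $u_\omega(j)$ |
|---|---|---|---|
| biased | culpable | $\eta$ | $b_j$ |
| unbiased | innocent | $\eta$ | $-1$ |
| cautious | innocent | $1-2\eta$ | $-1-Ks_j$ |

If $J=1$ and $s_1=0$, then $b_1=1$ and the two innocent types coincide. This is a KRS environment for small $\eta$.

Define $p_1$ and $n$ by the next table. Set $(1-\beta)/\beta=\sum_yn(y)$ and let $p_{-1}$ be proportional to $n$. Then $m\,p_{-1}(y)=n(y)/\ell$, which gives the last row.

| $y$ | $-1$ | $0$ | $1$ |
|---|---|---|---|
| $p_1(y)$ | $\eta$ | $\eta$ | $1-2\eta$ |
| $n(y)$ | $\eta^{-2}$ | $\eta t_1/2$ | $\eta^4$ |
| $z(y)$ | $\eta^3\ell$ | $2\ell/t_1$ | $K\ell$ |

I measure failures by the weights $\pi_\omega n(y)$. Requirement (1) compares such masses, and a total mass $N$ of failures reduces $w$ by $N/\ell$.

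Let $f_j=b_j+\eta^3\ell$. At this fine, the biased type with $y=-1$ is indifferent between $j$ and the safe action. The unbiased type with $y=0$ gets, from action $j$,
$$z(0)-1-f_j=2(\ell-t_j)/t_1-\eta^3\ell.\tag{4}$$

*Case $\ell\in(s_j,t_j)$.* Set $F(j)=f_j$ and ban the other risky actions. Since (4) is negative, for small $\eta$ neither innocent type acts at $y\le0$. Both act at $y=1$, because $K(\ell-s_j)\to\infty$. Their failures have mass $I=(1-\eta)\eta^4$.

The biased type acts at $y\ge0$ and may mix at $y=-1$. His failure mass can therefore take any value between $\eta(n(0)+n(1))=O(\eta^2)$ and $1/\eta$. Choose it to be $LI=\eta(1-\eta)$, so that the court is indifferent. Total failures are at most $2\eta$. Hence $w\ge1-2\eta-2\eta/\ell\to1$.

*Case $\ell\notin\bigcup_j[s_j,t_j]$, $\ell$ finite.* Take $\eta$ small, and consider any outcome that meets requirement (1) and has $w>0$. Its failure mass is below $\ell$.

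*Step 1: $F(j)\ge f_j$ for every $j$.* Otherwise the biased type takes some risky action for sure at $y=-1$. That produces failures of mass $1/\eta>\ell$. In particular all fines are positive, so (1) holds for every risky action.

*Step 2: If the cautious type takes $j$ with positive probability at $y=1$, then $F(j)>f_j$.* His choice requires $K\ell\ge1+Ks_j+F(j)$. So $\ell>s_j$, and therefore $\ell>t_j$. Suppose $F(j)=f_j$. Then (4) is positive, so the unbiased type takes some risky action for sure at $y=0$. Innocent failures thus have mass at least $\eta n(0)=\eta^2t_1/2$. Summing (1) over all risky actions gives culpable failures of mass at least $t_1/(2\eta)>\ell$, a contradiction.

*Step 3: The cautious type almost never acts at $y=1$.* Let $q$ be his probability of acting there. By Step 2, the biased type with $y=-1$ takes none of the risky actions that the cautious type uses at $y=1$. Summing (1) over those actions gives
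$$L(1-2\eta)\,q\,\eta^4\le\eta\,(n(0)+n(1)),$$
that is, $(1-2\eta)q\le n(0)+n(1)$.

The other two types have total probability $2\eta$, and $p_1(-1)+p_1(0)=2\eta$. Therefore $w\le4\eta+n(0)+n(1)\to0$. ∎

By (3) and dominated convergence, these lemmas give the limit of $W(X)/\beta$ whenever the thresholds are not atoms of $\mu$.

**Lemma 4.** *These limits are unchanged if the designer must use a single cap.*

*Proof.* Equilibria under a single cap meet requirement (1), so the upper bounds remain valid.

The lower bounds use only two kinds of outcomes. One is a ban. In the other, a single risky action is used, the court is indifferent after it, and the rest are banned. Fix $\eta$, and use a ban wherever the construction is invalid or has negative value. For any $\bar\ell<\infty$, one sufficiently large cap makes these outcomes equilibria at all $\ell\le\bar\ell$.

For $\ell\in(\bar\ell,\infty)$, take any sequential equilibrium of the finite game in which the court chooses between zero and the cap. Its value is at least $-m\max_ah(a)$, which is bounded for $\ell\ge1$. At $\ell=\infty$ the value is $1$. Since $\mu((\bar\ell,\infty))\to0$ as $\bar\ell\to\infty$, the lower bounds remain valid too. ∎

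### A.3 Proofs of Propositions 1 and 2

**Proposition 1.** Write $\delta$ for the supremum in the statement. It is nonnegative, as one sees by letting $t\to0$. By (3),
$$\frac{W(X')-W(X)}{\beta}=\int_0^1(\mu-\mu')(\{v_{\rm com}\le c\})\,dc.$$
By Lemma 1, for $c<1$ the set $\{v_{\rm com}\le c\}$ is an initial interval of $(0,\infty)$, possibly empty. Each such set is a monotone limit of intervals $(0,t)$. So the integrand is at most $\delta$, and $\Delta_{\rm com}\le\delta$.

Conversely, let $t$ be an atom of neither measure. Lemma 2 gives $\Delta_{\rm com}\ge\int\psi_{t,h}\,d(\mu'-\mu)$. Letting $h\to0$ yields $\Delta_{\rm com}\ge\mu((0,t))-\mu'((0,t))$. The right side is left-continuous in $t$, so $\Delta_{\rm com}\ge\delta$.

Thus safety is equivalent to first-order dominance. When the project is good, a test with no false alarms changes the likelihood ratio from $\ell'$ to $\ell'/s\ge\ell'$, which implies dominance. Conversely, under dominance there is a coupling of $\mu$ and $\mu'$ with $\ell\ge\ell'$. Draw $s$ from the conditional law of $\ell'/\ell$ given $\ell'$, with $\infty/\infty:=1$. The resulting signal has law $\mu$. ∎

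**Proposition 2.** The function $1-v_{\rm ct}$ takes values in $[0,1]$ and vanishes at $\infty$. By (3), the normalized loss is $\int(1-v_{\rm ct})\,d(\mu-\mu')$. This is at most $\sup_B(\mu-\mu')(B)$.

Conversely, fix a Borel set $B\subseteq(0,\infty)$ and $\epsilon>0$. By regularity of $\mu+\mu'$, there is a nonempty finite union $U$ of bounded open intervals, whose endpoints are not atoms, such that $(0,\infty)\setminus U$ differs from $B$ by a set of $(\mu+\mu')$-measure below $\epsilon$. Lemma 3 gives
$$\Delta_{\rm ct}\ge(\mu-\mu')\big((0,\infty)\setminus U\big)\ge(\mu-\mu')(B)-\epsilon.$$

Thus safety is equivalent to $\mu\le\mu'$ on $(0,\infty)$. Adding a chance to learn the state moves part of $\mu'$ to $\infty$, which implies this inequality. Conversely, given the inequality, reveal the state with probability $1-(d\mu/d\mu')(\ell')$ whenever $0<\ell'<\infty$. The resulting signal has law $\mu$. ∎

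### A.4 Proofs of Propositions 3 and 4

For $s>0$, define
$$C(s):=\int(1-s/\ell)^+\,d(\mu-\mu').$$
The ratio $C(s)/s$ is the integral over $[0,1/s]$ of the difference between the distribution functions of $1/\ell$ under $\mu$ and $\mu'$. Hence $C\equiv0$ implies $\mu=\mu'$.

**Proposition 3.** Part (a) follows from Lemmas 3 and 4 with the single interval $(0,t)$.

For (b), suppose $W(X)\ge W(X')$ in all such games. Part (a) gives $\mu((t,\infty))\le\mu'((t,\infty))$ whenever $t$ is not an atom. Together with $\mu(\{\infty\})\le\mu'(\{\infty\})$, this shows that $\mu'$ first-order dominates $\mu$. So $C\le0$.

Now take a KRS game with uninformative $Y$, prior odds $1/s$, and cap $2$. For $\ell>s$, both types act and the court acquits. For $\ell\le s$, the cap deters both. This outcome is efficient, so $W(X)/\beta=\int(1-s/\ell)^+d\mu$, and likewise for $X'$. Hence $C\ge0$. It follows that $\mu=\mu'$, a contradiction. ∎

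**Proposition 4.** Let
$$D(t):=\int\Big(1-\frac{t}{2\ell}\Big)\mathbf 1\{\ell>t\}\,d(\mu-\mu').$$
By Lemmas 2 and 4 with $h=1$, it suffices to find a $t$ that is not an atom and has $D(t)<0$. Suppose there is none, so that $D\ge0$ almost everywhere. For $\ell>s$,
$$\int_s^\ell\Big(1-\frac t{2\ell}\Big)\frac{dt}{t^3}=\frac{1-s/\ell}{2s^2}.$$
Fubini's theorem therefore gives
$$\int_s^\infty D(t)\,t^{-3}\,dt=\frac{C(s)}{2s^2}.\tag{5}$$

The moment condition implies $\int\ell^{-1}d\mu=1$ and $\int\ell^{-2}d\mu<\infty$, and likewise for $\mu'$. Since the two measures have the same mass and the same mean of $1/\ell$,
$$C(s)=\int(s/\ell-1)^+\,d(\mu-\mu').$$
Moreover $(s/\ell-1)^+\le s^2\ell^{-2}\mathbf 1\{\ell<s\}$, so $C(s)=o(s^2)$ as $s\to0$. By (5), $\int_0^\infty D(t)t^{-3}dt=0$. Hence $D=0$ almost everywhere, and (5) gives $C\equiv0$. The signals are then equivalent, a contradiction. ∎

### A.5 The Exponent in Proposition 4

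Fix $\alpha\in(0,1)$ and put $\tau_0=\min\{1/2,\,1/\alpha-1\}$. Define a signal by its law in the bad state. With probability $1/2$, $\ell$ is drawn from $(0,\tau_0]$ with density proportional to $\ell^{\alpha-1}$. Otherwise it equals the number $\ell_1>1$ that makes its mean one. This signal has finite moments $\mathbb E[\ell^{-r}\mid\theta=-1]$ for all $r<\alpha$. I claim that, under commitment, it is at least as good as no evidence in every KRS environment.

Without evidence, fines below $1$ are dominated by $0$, and fines above $2$ are dominated by $2$. If the fine is $0$, keep it. The biased type always acts and the unbiased type is efficient, so welfare cannot fall.

Otherwise the fine is $1+\kappa$ with $\kappa\in[0,1]$. It suffices to do as well as the old choices. At $\ell_1$, use the fine from Lemma 1. At $\ell\le\tau_0$, use the fine $1+\kappa\ell$. Let $z$ be the agent's odds before he sees the evidence; if $z=\infty$, nothing changes.

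The biased type's payoff from acting is $\ell(z-\kappa)$, so he can keep his old choice. The unbiased type's payoff is $\ell(z-\kappa)-2$. If he abstained before, he still does. If he acted before, he now abstains, up to a null set, exactly when $\ell<\tau:=\min\{\tau_0,\,2/(z-\kappa)\}$. The effect on welfare is proportional to
$$\int_0^\tau(1-\ell z)\,\ell^{\alpha-1}d\ell=\tau^\alpha\Big(\frac1\alpha-\frac{z\tau}{1+\alpha}\Big).$$
This is nonnegative because $z\tau\le2+\kappa\tau\le1+1/\alpha$. ∎

## Appendix B: Proofs for the Extensions

### B.1 Proof of Proposition 5

**Part (a).** Use the environments of Lemma 2, with $t$ not an atom. Welfare with an unverifiable $X$ is at most $W_{\rm com}(X)$, since a designer who sees $X$ can ignore it.

With an unverifiable $X'$, set the constant fine $F=1+h$. Each type then acts only at odds $z\ge h$, so every undertaken project has nonnegative expected value. If $\ell'>t(1+2h)/(1+h)$, then $z(1)>1+2h$ and both types act at $y=1$. Normalized welfare is therefore at least
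$$(1-\varepsilon)(1-h)\,\mu'\Big(\Big(\tfrac{1+2h}{1+h}\,t,\ \infty\Big]\Big).$$
Let $\eta\to0$ and then $h\to0$. The worst-case loss is at least $\mu'((t,\infty])-\mu((t,\infty])$. The supremum of this over $t$ is $\Delta_{\rm com}(X,X')$.

**Part (b).** Equivalent signals support the same outcomes, because the likelihood ratio is a sufficient statistic. A signal that reveals the state yields $\beta$ under prohibitive fines.

Suppose now that $\mu\ne\mu'$ and $\mu(\{\infty\})<1$. I construct an environment in which $X'$ with zero fines is strictly better than $X$ with optimally committed fines. This covers both regimes, whichever types are labeled culpable.

*Case 1: $\mu((0,t))>\mu'((0,t))$ for some $t$.* Let $\beta=1/2$ and let $Y$ be uninformative. Take one risky action with $g=1$, $h=0$, and $u=-t$. Under any fine, the agent acts only if his likelihood ratio is at least $t$. Thus $X$ yields at most $\beta\mu([t,\infty])$. With zero fines, $X'$ yields $\beta\mu'([t,\infty])$, which is larger.

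*Case 2: $\mu$ first-order dominates $\mu'$.* Let $q=1-\int\ell^{-1}d\mu$ be the probability that $\ell=0$ in the bad state, and define $q'$ likewise. Since $\mu\ne\mu'$, we have $q>q'$. Choose $\kappa>0$, $\pi\in(0,1)$, and $H>0$, in that order, so that
$$\mu((0,\kappa/2))>0,\qquad \pi(1+q)>1+q',\qquad 2H<(1-\pi)\,\mu((0,\kappa/2)).$$

There are two risky actions. Action 1 has $(g,h)=(1,0)$ and action 2 has $(g,h)=(1-\eta,H)$. Type A has probability $\pi$ and failure payoffs $(u(1),u(2))=(0,\kappa)$. Type B has the remaining probability and failure payoffs $(-\kappa,0)$.

The signal $Y$ is *low* or *high*. Its probabilities are $(1/2,1/2)$ in the bad state and proportional to $(1,\eta^{-2})$ in the good state. Prior odds are $(1+\eta^{-2})/2$. The agent's odds are then $z=\ell$ after *low* and $z=\eta^{-2}\ell$ after *high*. Write $\mathbb E_\theta$ and $\mathbb P_\theta$ for conditioning on the state. The shortfall of welfare from $\beta$, in units of $(1-\beta)/2$, is
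$$\Lambda=\mathbb E_1[1-g\mid\text{low}]+\eta^{-2}\,\mathbb E_1[1-g\mid\text{high}]+\mathbb E_{-1}[h\mid\text{low}]+\mathbb E_{-1}[h\mid\text{high}].$$

Under $X'$ with zero fines, it is optimal for both types to take action 1 if $z\eta\ge\kappa$ and action 2 otherwise. Hence
$$\Lambda'\le\eta+H+\eta^{-1}\mu'((0,\kappa\eta))+H\,\mathbb P_{-1}(\ell'<\kappa\eta).$$
Since $\mu'((0,\kappa\eta))\le\kappa\eta\,\mathbb P_{-1}(0<\ell'<\kappa\eta)$, this bound converges to $H(1+q')$.

Under $X$, consider any fines.

- If $F(2)\ge\kappa/2$, type B abstains after *low* whenever $\ell<\kappa/2$. Then $\Lambda\ge(1-\pi)\mu((0,\kappa/2))>2H$.
- If $F(2)<\kappa/2$, type A takes action 2 whenever $z\eta\le\kappa/2$. Then $\Lambda\ge\pi H\,[\,q+\mathbb P_{-1}(\ell\le\kappa/(2\eta))\,]$, which converges to $\pi H(1+q)$.

Both bounds are uniform in the fines, and both exceed $H(1+q')$ in the limit. So $X$ is strictly worse for small $\eta$. ∎

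### B.2 Proof of Proposition 6

We still have $0\le v\le1$ and $v(\infty)=1$. Equation (3) holds because a menu needs only the safe action and one item per pair $(\omega,y)$.

In the proof of Lemma 1, replace each triple $(a,F,T)$ by $(a,\,F+(1-s)h(a),\,sT)$. This is feasible. The agent's payoff from each item again becomes $sU+(1-s)S$. So $v$ is nondecreasing, and the upper bound in Proposition 1 follows as before.

For the lower bound, use the environments of Lemma 2 with $(1+R)t$ in place of $t$. Then $(1+R)(z(1)-z(-1))=(1+h)\ell/t$.

*Case $t<\ell<\infty$.* Offer the risky action with $T=R$ and $F=1+(1+R)z(-1)$. It is optimal for both types to accept exactly at $y=1$. Since $z(1)>1/(1+R)$, we get $\liminf v(\ell)\ge1-(1+R)h$.

*Case $\ell<t$.* Take any menu. Let $q$ be the probability of acting under the item chosen by the unbiased type at $y=1$. That item gives him a nonnegative payoff. It therefore gives the biased type at $y=-1$ at least
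$$q\,\big[1+h-(1+R)(z(1)-z(-1))\big]\ge q\,(1-\ell/t).$$
Let $\tilde q$ be the biased type's probability of acting under the item he actually chooses at $y=-1$. His payoff is at most $\tilde q\,[1+(1+R)z(-1)]\le2\tilde q$ for small $\eta$. Thus $\tilde q\ge q(1-\ell/t)/2$. Since $\eta m\to\infty$, for small $\eta$ every menu satisfies
$$w\le\eta+\varepsilon+q-\eta hm(1-\varepsilon)\tilde q\le\eta+\varepsilon.$$

Letting $\eta\to0$ and then $h\to0$ makes $v$ approach $\mathbf 1\{\ell>t\}$ for all $\ell\neq t$. The rest of the proof of Proposition 1 applies. ∎
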